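# A SHORT CONVERGENCE PROOF FOR WAVELET IDENTIFICATION OF WIENER SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper gives a short, self-contained proof of the theorem of Greblicki and Hasiewicz on the wavelet estimate of an invertible non-linearity in a stable Wiener system with white Gaussian input and correlated Gaussian noise. The theorem asserts convergence in probability wherever the output density is positive and two wavelet expansions converge to the right values. Dependence in the data is handled by one application of the Cauchy–Schwarz inequality to a sum of independent copies. For a bounded, compactly supported wavelet, $n$ observations and truncation level $N\to\infty$, the condition $2^{2N}/n\to0$ is shown to suffice. The Daubechies and Hermite algorithms are then treated with the same lemma.

**Key Words.** Wiener system, wavelets, non-parametric estimation, maximal correlation.

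## 1. INTRODUCTION

The paper concerns the recovery of the static part of a Wiener system, i.e., of a memoryless non-linearity fed by an unobserved linear dynamics. Greblicki reduced this task to a regression of input on output, and estimated the regression by kernels [6] and by orthogonal series [7]; see also the monograph [10]. Greblicki and Hasiewicz [9] introduced the wavelet algorithm for correlated noise. Their general convergence theorem is the result reproved here.

The difficulty of that theorem lies in the variance, since the observations are dependent. The argument sketched in [9] bounds the variance of each empirical coefficient and then assembles these bounds over the scales. The coefficient bound is quoted from the report [8]. It involves the derivatives of the wavelets and is stated for a non-linearity with bounded derivative. (We have not seen [8] and rely on its description in [9].)

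Another route is available through the Gaussian correlation inequality of Gebelein [5] and Lancaster [13], or the related variance bounds for vector sequences [15], [1], [2, Theorem 1(i)]. Quoting these only moves the difficulty elsewhere. Their usual proofs rest on Hermite expansions or Mehler's formula, and the simplified treatment in [14] still needs complete systems of orthogonal polynomials.

We write the numerator and the denominator of the estimate as sample means and bound both variances by one lemma, proved in full in a few lines. The statement of the lemma is known from the works just cited. The device in its proof is also classical. It is the projection argument of Hájek [11], and amounts to the one-summand case of the inequality of Dembo, Kagan and Shepp [4]; see also Yu [17]. Our observation is that this easiest case already gives the Gaussian inequality for vectors up to a factor $\sqrt2$, which is all that identification requires.

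The whole proof is in Section 3. Sections 4 and 5 contain by-products for two particular bases.

## 2. THE WIENER SYSTEM

We keep the model of [9]. The system works in the stationary regime and obeys

$$X_{n+1}=AX_n+bU_n,\qquad V_n=c^TX_n+Z_n,\qquad Y_n=m(V_n),$$

with $A$ asymptotically stable. The noise $Z_n=\sum_{j\ge0}\omega_j\epsilon_{n-j}$ comes from a stable filter, so that $\sum_j|\omega_j|<\infty$. Each of the sequences $\{U_n\}$ and $\{\epsilon_n\}$ is i.i.d. zero-mean Gaussian, and the two are independent. Only the pairs $(U_i,Y_i)$ are observed.

**Assumption 1.** The function $m$ is strictly monotone and has a bounded derivative.

**Assumption 2.** The output $Y_n$ has a square integrable density $f$.

We take $f=0$ outside the open interval $m(R)$.

The vectors

$$S_i=(U_{i-1},V_i)^T$$

result from passing the white sequence $(U_{i-1},\epsilon_i)^T$ through a filter with matrix impulse response $\{H_j\}$, where $\sum_j\|H_j\|<\infty$. They therefore form a stationary zero-mean Gaussian sequence, and

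$$\sum_{j=-\infty}^{\infty}\|E\,S_0S_j^T\|\le C\Big(\sum_j\|H_j\|\Big)^2<\infty. \tag{1}$$

Here and below, $\|\cdot\|$ is the spectral norm and $[\cdot]$ the integer part. The letter $C$ denotes constants which do not depend on the sample size or on the scale.

## 3. THE WAVELET-BASED IDENTIFICATION ALGORITHM

### 3.1. Background

Put $\lambda=E\{U_0V_1\}/EV_1^2=c^Tb\,\sigma_U^2/\sigma_V^2$. The variables $U_0-\lambda V_1$ and $V_1$ are jointly Gaussian and uncorrelated, hence independent. This gives the identity on which [6], [7] and [9] are built:

$$E\{U_0\mid Y_1=y\}=\lambda m^{-1}(y).$$

The function to be estimated is thus $g/f$, where $g=\lambda m^{-1}f$ on $m(R)$ and $g=0$ elsewhere.

### 3.2. Identification Algorithm

Let $\psi_{kl}(y)=2^{k/2}\psi(2^ky-l)$ be an orthonormal wavelet basis, with $\psi$ vanishing outside $[s_1,s_2]$. The coefficients of $g$ and $f$ are

$$a_{kl}=E\{U_0\psi_{kl}(Y_1)\},\qquad b_{kl}=E\,\psi_{kl}(Y_0).$$

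Fix a point $y$, and let $\sum_l$ run over the integers $l$ with $2^ky-l\in[s_1,s_2)$. There are at most $s_2-s_1+1$ of them. The truncated expansions are

$$g_N(y)=\sum_{|k|\le N}\sum_l a_{kl}\psi_{kl}(y),\qquad f_N(y)=\sum_{|k|\le N}\sum_l b_{kl}\psi_{kl}(y).$$

The algorithm of [9] takes $N=N(n)$, replaces $a_{kl}$ and $b_{kl}$ by sample means, and forms the ratio. In terms of the kernel

$$K_N(t)=\sum_{|k|\le N}\sum_l\psi_{kl}(y)\psi_{kl}(t),$$

it reads

$$\hat v(y)=\frac{\hat g(y)}{\hat f(y)},\qquad \hat g(y)=\frac1n\sum_{i=1}^{n}U_{i-1}K_N(Y_i),\qquad \hat f(y)=\frac1n\sum_{i=0}^{n-1}K_N(Y_i), \tag{2}$$

with $\hat v(y)=0$, say, if $\hat f(y)=0$.

### 3.3. Convergence

In [9] the wavelets are subject to the following requirement.

**Assumption 3.** For all $k\ge0$, all $l$ and all $t\in R$,

$$|\psi_{kl}(t)|\le c(t)2^{\alpha k},\qquad |\psi_{kl}(t)|\le d_12^{\beta k},\qquad |\psi_{kl}'(t)|\le d_22^{\gamma k}.$$

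All that we need to know about the dependence of the data is the next fact.

**Lemma.** *There is a constant $\kappa$ such that, for every $n$ and every Borel function $F$ with $EF^2(S_0)<\infty$,*

$$\operatorname{var}\Big\{\frac1n\sum_{i=1}^nF(S_i)\Big\}\le\frac{\kappa}{n}\operatorname{var}F(S_0). \tag{3}$$

*Proof.* Apply the Gram–Schmidt procedure to the coordinates of $S_i$, dropping one if they are linearly dependent. This linear change of variables is the same for all $i$, keeps the series in (1) finite, and can be absorbed into $F$. We may therefore assume that $S_i$ has the law $\mathcal N(0,I)$. The matrices $R_j=E\,S_0S_j^T$ then have summable norms $r_j\le1$. Write $\sigma^2=\operatorname{var}F(S_0)$.

Fix $j$ and a positive integer $M$ with $Mr_j^2\le1$, so that $I-MR_jR_j^T$ is a covariance matrix. Take independent vectors

$$\xi_1,\dots,\xi_M\sim\mathcal N(0,I),\qquad \eta\sim\mathcal N(0,I-MR_jR_j^T),$$

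and put

$$\zeta=R_j(\xi_1+\dots+\xi_M)+\eta .$$

Then $E\zeta\zeta^T=I$ and $E\zeta\xi_p^T=R_j$. Hence each of the $M$ Gaussian pairs $(\zeta,\xi_p)$ is distributed as $(S_0,S_j)$. By the Cauchy–Schwarz inequality and the independence of the $\xi_p$,

$$M\,\big|\operatorname{cov}\big(F(S_0),F(S_j)\big)\big|=\Big|\operatorname{cov}\Big(F(\zeta),\sum_{p=1}^MF(\xi_p)\Big)\Big|\le\sigma\cdot\sqrt M\,\sigma .$$

Choose $M=[r_j^{-2}]\ge r_j^{-2}/2$, or let $M\to\infty$ if $r_j=0$. This yields

$$\big|\operatorname{cov}\big(F(S_0),F(S_j)\big)\big|\le\sqrt2\,r_j\sigma^2 .$$

Summing the covariances, we get (3) with $\kappa=\sqrt2\sum_{j=-\infty}^\infty r_j$. □

Part (b) below is the theorem of [9, Section 3.3]. Part (a) is the stronger statement which the proof delivers.

**Theorem.** *Let Assumptions 1 and 2 hold, and let*

$$N(n)\to\infty\quad\text{as}\quad n\to\infty. \tag{4}$$

*Suppose that either*

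*(a) $\psi$ is bounded and $2^{2N(n)}/n\to0$, or*

*(b) Assumption 3 holds and*

$$n^{-1}2^{2(\alpha+\beta)N(n)}\to0, \tag{5a}$$

$$n^{-1}2^{(2\alpha+\beta+\gamma)N(n)}\to0. \tag{5b}$$

*Then $\hat v(y)\to\lambda m^{-1}(y)$ in probability at every point $y$ where $f(y)>0$ and*

$$f_N(y)\to f(y),\qquad g_N(y)\to\lambda m^{-1}(y)f(y)\qquad\text{as } N\to\infty. \tag{6}$$

*Proof.* (a) The kernel satisfies

$$\sup_t|K_N(t)|\le(s_2-s_1+1)\sup|\psi|^2\sum_{|k|\le N}2^k\le C\,2^N. \tag{7}$$

Use the Lemma with $F(u,v)=uK_N(m(v))$ and with $F(u,v)=K_N(m(v))$. By stationarity the shift of the summation index in $\hat f$ is immaterial, so

$$\operatorname{var}\hat g(y)+\operatorname{var}\hat f(y)\le\frac\kappa n\,E\{(1+U_0^2)K_N^2(Y_1)\}. \tag{8}$$

By (7), the right-hand side is at most $C2^{2N}/n$, which tends to zero. Since $E\hat g(y)=g_N(y)$ and $E\hat f(y)=f_N(y)$, conditions (4), (6) and Chebyshev's inequality give $\hat g(y)\to\lambda m^{-1}(y)f(y)$ and $\hat f(y)\to f(y)>0$ in probability. The ratio converges as claimed.

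(b) This is a special case of (a). The second bound in Assumption 3 shows that $\psi$ is bounded. It also gives $\beta\ge1/2$, because $\sup|\psi_{kl}|=2^{k/2}\sup|\psi|$.

To see that $\alpha\ge1/2$, consider the bounded 1-periodic function $\theta(t)=\max_{l\in\mathbb Z}|\psi(t-l)|$. If $\alpha<1/2$, the first bound would force $\theta(2^kt)\to0$ for every $t$ as $k\to\infty$. This contradicts bounded convergence, since $\int_0^1\theta(2^kt)\,dt=\int_0^1\theta(t)\,dt>0$. Thus $\alpha+\beta\ge1$, and (5a) implies $2^{2N(n)}/n\to0$. □

*Remark.* Part (b) remains true if the first bound of Assumption 3 is postulated only at the point $y$ under study. The scales $k<0$ contribute at most a constant to $K_N$, while for $0\le k\le N$

$$|\psi_{kl}(y)\psi_{kl}(t)|\le C2^{(\alpha+1/2)k}\le C2^{-k/2}\big(1+2^{(\alpha+1)N}\big).$$

So (8) is at most $C(1+2^{(2\alpha+2)N})/n$. This tends to zero by (5b), because scaling forces $\beta\ge1/2$ and $\gamma\ge3/2$.

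## 4. THE DAUBECHIES WAVELET ALGORITHM

Let $\psi$ be the Daubechies wavelet of order $s\ge1$ and $\phi$ its scaling function, both taken right-continuous in the Haar case $s=1$. We use the following standard facts [3, Chs. 5 and 6]. Both functions are bounded and compactly supported, $\psi$ vanishes outside $[s_1,s_2)$, $\int\phi=1$, and $\sum_{l\in\mathbb Z}\phi(t-l)=1$ for all $t$. Moreover, the functions

$$q_k(t)=2^k\sum_{l\in\mathbb Z}\phi(2^ky-l)\phi(2^kt-l)$$

satisfy $q_{k+1}(t)-q_k(t)=\sum_l\psi_{kl}(y)\psi_{kl}(t)$.

**Theorem D.** *Let Assumptions 1 and 2 hold, and let (2) be built on Daubechies wavelets of any order $s\ge1$. If (4) holds and*

$$2^{N(n)}/n\to0, \tag{9}$$

*then $\hat v(y)\to\lambda m^{-1}(y)$ in probability at every continuity point $y$ of $f$ with $f(y)>0$.*

*Proof.* We first verify (6) by the usual approximate identity argument (cf. [12]). Each $q_k$ has integral 1, is bounded by $C2^k$, and vanishes for $|t-y|>C2^{-k}$. As $K_N=q_{N+1}-q_{-N}$, every integrable function $p$ continuous at $y$ satisfies

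$$\Big|\int K_Np-p(y)\Big|\le C\sup_{|t-y|\le C2^{-N}}|p(t)-p(y)|+C2^{-N}\int|p|\to0 .$$

This applies to $p=f$. It also applies to $p=g$, since $m^{-1}$ is continuous and $\int|g|=|\lambda|\,E|V_1|$. Hence (6) holds.

Next, let $\tau^2=\operatorname{var}(U_0-\lambda V_1)$. By Section 3.1, the expectation in (8) equals $\int K_N^2w$, where

$$w=\big(1+\tau^2+(\lambda m^{-1})^2\big)f$$

on $m(R)$ and $w=0$ elsewhere. The function $w$ is integrable, and it is bounded on some interval $|t-y|\le\delta$. By orthonormality and (7), that interval contributes at most

$$C\int K_N^2=C\,K_N(y)\le C2^N .$$

Outside the interval, only scales with $2^k\delta\le s_2-s_1$ enter $K_N(t)$, so there the kernel is bounded uniformly in $N$. Both variances are therefore $O(2^N/n)$, and we conclude as in Section 3.3. □

The corresponding result of [9] asks for $s\ge3$ and $2^{3N(n)}/n\to0$.

## 5. THE HERMITE SERIES ALGORITHM

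The Lemma does not refer to any basis. Let $h_k$ be the orthonormal Hermite functions, and let $\check v(y)$ be the estimate (2) with the kernel

$$K_N(t)=\sum_{k=0}^Nh_k(y)h_k(t).$$

We use the classical bounds $|h_k(y)|\le c(y)(k+1)^{-1/4}$ and $\sup_t|h_k(t)|\le C(k+1)^{-1/12}$ [16, Ch. 8].

**Theorem H.** *Let Assumptions 1 and 2 hold. If (4) holds and $N^{4/3}(n)/n\to0$, then $\check v(y)\to\lambda m^{-1}(y)$ in probability at every point $y$ where $f(y)>0$ and the Hermite expansions of $f$ and $g$ converge to $f(y)$ and $g(y)$.*

*Proof.* The two bounds give

$$\sup_t|K_N(t)|\le C\sum_{k=0}^N(k+1)^{-1/3}\le C(N+1)^{2/3}.$$

Use this in place of (7) in the proof of part (a) of the Theorem. □

The growth condition in [9] is $N^{7/3}(n)/n\to0$. Pointwise convergence of the two expansions, which [9] derives from differentiability of $f$, is kept here as a hypothesis.

## 6. FINAL REMARKS

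1. Compared with the route of [9], the proof needs no variance bound for individual coefficients, no assembly of such bounds over the scales, and no Lipschitz estimate. Compared with the route through [1], [5] or [13], it needs no expansion in orthogonal polynomials.
2. The derivative of $m$ and the square integrability of $f$ or $g$ are never used. Assumptions 1 and 2 serve only to provide a continuous inverse $m^{-1}$ and a density $f$.
3. Neither the derivative bound in Assumption 3 nor condition (5b) enters the proof of the Theorem. Part (a) covers discontinuous wavelets.
4. The dynamics and the correlation of the noise affect the Lemma only through the constant $\kappa$.
5. Gaussianity is used twice: in the regression identity of Section 3.1, and in identifying the law of $(\zeta,\xi_p)$ from its covariance. Nothing is claimed for other input or noise distributions.

## 7. REFERENCES

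1. Arcones M. A.: Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors, Ann. Probab., vol. 22, 1994, pp. 2242-2274
2. Bardet J.-M., Surgailis D.: Moment bounds and central limit theorems for Gaussian subordinated arrays, arXiv:1104.4732
3. Daubechies I.: Ten Lectures on Wavelets, SIAM, Philadelphia, 1992
4. Dembo A., Kagan A., Shepp L. A.: Remarks on the maximum correlation coefficient, Bernoulli, vol. 7, 2001, pp. 343-350
5. Gebelein H.: Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung, Z. Angew. Math. Mech., vol. 21, 1941, pp. 364-379
6. Greblicki W.: Nonparametric identification of Wiener systems, IEEE Trans. Inform. Theory, vol. 38, 1992, pp. 1487-1493
7. Greblicki W.: Nonparametric identification of Wiener systems by orthogonal series, IEEE Trans. Autom. Control, vol. 39, 1994, pp. 2077-2086
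8. Greblicki W., Hasiewicz Z.: Non-linear system identification in the presence of correlated noise, Reports of the Inst. Engng. Cybern., Tech. Univ. of Wrocław, no. 37/95, 1995
9. Greblicki W., Hasiewicz Z.: Wavelet identification of Wiener systems, Proc. 4th Int. Symp. on Methods and Models in Automation and Robotics (MMAR'97), Międzyzdroje, 1997
10. Greblicki W., Pawlak M.: Nonparametric System Identification, Cambridge University Press, 2008
11. Hájek J.: Asymptotic normality of simple linear rank statistics under alternatives, Ann. Math. Statist., vol. 39, 1968, pp. 325-346
12. Kelly S., Kon M., Raphael L.: Pointwise convergence of wavelet expansions, Bull. Amer. Math. Soc., vol. 30, 1994, pp. 87-94
13. Lancaster H. O.: Some properties of the bivariate normal distribution considered in the form of a contingency table, Biometrika, vol. 44, 1957, pp. 289-292
14. Papadatos N., Xifara T.: A simple method for obtaining the maximal correlation coefficient and related characterizations, J. Multivariate Anal., vol. 118, 2013, pp. 102-114
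15. Schwartz S. C., Root W. L.: On dominating an average associated with dependent Gaussian vectors, Ann. Math. Statist., vol. 39, 1968, pp. 1844-1848
16. Szegő G.: Orthogonal Polynomials, Amer. Math. Soc. Coll. Publ., 1959
17. Yu Y.: On the maximal correlation coefficient, Statist. Probab. Lett., vol. 78, 2008, pp. 1072-1075
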